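# EDUDT: Exact Decentralized Unlearning under Dynamic Topologies with an Optimal Retraining Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to remove a client from a decentralized system with changing topology when neither communication nor retraining is allowed after the request. The PDUDT algorithm of Qiao et al. (2025) gives an approximate guarantee for the network average. Its noise is calibrated to a gap bound with terms of order $\eta t_1^{3/2}$, where $\eta$ is the step size and $t_1$ is the request round. We propose EDUDT, whose unlearning is exact, holds jointly for all local models, and needs no Gaussian noise. For mean-square smooth nonconvex losses and the same step sizes, every unlearned model is within $O(\eta\sqrt{t_1})$ of plain retraining, which is optimal. Each of the $n$ clients stores $O(n)$ models and, in expectation, computes two extra gradients and sends one extra vector per training round. For strongly convex losses, a model-averaging variant gives unlearned models with excess risk $O(1/(nt_1))+O(1/t_1^2)$.

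## 1. Introduction

In decentralized learning (Lian et al., 2017), a client's data reaches the whole network through its neighbors. If the client later withdraws, retraining may be impossible, because links and peers have changed. Qiao et al. (2025) therefore ask each client to unlearn on its own. Their main result, Theorem 4.9, bounds the distance between the average corrected model and the average retrained model. Gaussian noise then masks that distance.

*We ask whether unlearning without communication can be exact and, at the same time, as accurate as retraining.* There are three obstacles. **(1) Stored gradients are contaminated.** They were evaluated at points that depend on the departing client. **(2) The departing client is unknown in advance.** Training one spare model per candidate multiplies the cost by $n$. **(3) Influence follows the changing topology.** No fixed schedule tells a client which spare models need its attention.

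EDUDT arranges the spare models in a random binary tree of excluded client sets. Each model borrows the gradient estimate of its parent, which excludes more clients, and occasionally corrects it without bias. We prove that the parent–child distances at a client, summed over a whole level, are bounded independently of $n$ and of the topology. A constant expected number of corrections therefore serves all $n$ candidates.

*Table 1. Comparison with related methods. Gaps show the dependence on $\eta$ and $t_1$ when $\eta Lt_1\le1/\sqrt{12}$.*

| Method | Losses | Guarantee | Communication after the request | Gap bound |
|---|---|---|---|---|
| Tao et al. (2024) | nonconvex | exact, with a server | partial retraining | – |
| Lamri & Maniatakos (2025) | nonconvex | approximate | random walk | – |
| Wu et al. (2026) | strongly convex | approximate | Hessians and a broadcast | – |
| PDUDT | nonconvex | approximate, average model | none | $\eta t_1^{3/2}$, before noise |
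| **EDUDT without probes** | as for PDUDT | exact, all models | none | $\eta t_1$ |
| **EDUDT** | nonconvex, mean-square smooth | exact, all models | none | $\eta\sqrt{t_1}$ |

Our contributions are the following.

- We prove exact unlearning for all losses, horizons and topology sequences.
- At constant gradient and message overhead, we improve the gap bound of Qiao et al. by a factor of order at least $t_1$. Under their own assumptions and costs, the factor is of order at least $\sqrt{t_1}$.
- We prove a matching lower bound. We also show that no rule using only PDUDT's stored gradients has a gap that vanishes with $t_1$ at fixed $\eta t_1$.
- We give convergence rates with linear speedup and no error floor for the unlearned models of the model-averaging variant.

## 2. Related Work

### 2.1. Exact Unlearning

SISA (Bourtoule et al., 2021) and HDUS (Ye et al., 2024) obtain exactness by training separate parts and combining them. Ullah et al. (2021), Tao et al. (2024) and Yin et al. (2026) make the learner stable in total variation and retrain when a coupling fails. EDUDT never retrains and stays close to ordinary collaborative training. Its special case without probes is close in spirit to HDUS.

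### 2.2. Approximate Unlearning

FedRecovery (Zhang et al., 2023) and PDUDT subtract stored gradient residuals and add noise. Wu et al. (2026) use a Newton correction, Lamri & Maniatakos (2025) a noisy random walk, and Mu & Klabjan (2025) rewinding. The last three compute on the data after the request.

Other work precomputes the effect of deletions. Luo et al. (2023) track approximate leave-one-out iterates using Hessians, and Gunn (2026) sketches higher derivatives of a learner. Both expand around the full-data run, so their outputs still depend on the deleted data.

Our construction borrows three tools. The tree of held-out sets comes from TreeCV (Joulani et al., 2015), which treats single-pass incremental learners. Unbiased estimation through a randomly sampled telescoping sum comes from multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015). The sampling probabilities are those of threshold sampling (Duffield et al., 2005). To our knowledge, their combination into simultaneous, exactly clean training runs is new, as is the overhead bound in Lemma B.2. The convergence analysis follows the descent and consensus argument of Koloskova et al. (2020).

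## 3. Decentralized Unlearning

### 3.1. Problem Setup

The clients are $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. Client $i$ has loss $f_i(\theta)=\mathbb E F_i(\theta,\xi_i)$ on $\mathbb R^d$, and $f=\frac1n\sum_i f_i$. Samples are independent across clients and rounds. The matrices $W^t$ form an arbitrary fixed sequence of symmetric doubly stochastic matrices. Starting from a common point $\theta^0$, Qiao et al. train by

$$\theta_i^{t+1}=\theta_i^t-\eta\sum_jW_{ij}^t\nabla F_j(\theta_j^t,\xi_j^t).\tag{1}$$

Client $k$ withdraws at round $t_1$, where $k$ and $t_1$ do not depend on the algorithm's randomness. *Plain retraining* is

$$\tilde\theta_i^{t+1}=\tilde\theta_i^t-\eta\sum_{j\ne k}\tilde W_{ij}^t\nabla F_j(\tilde\theta_j^t,\tilde\xi_j^t),\qquad\tilde\theta_i^0=\theta^0.\tag{2}$$

Unless stated otherwise, $\tilde W^t_{ij}=W^t_{ij}$ for $i\ne j$, and $\tilde W^t_{ii}=W^t_{ii}+W^t_{ik}$. This is the Metropolis–Hastings matrix with proposal $W^t$ and uniform target on $\mathcal V\setminus\{k\}$.

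### 3.2. Algorithm Design

Let $h=\lceil\log_2(n+1)\rceil$ and $N=2^h$, so $4\le N\le2n$. Add a fictitious client $0$, and draw a public, uniformly random injection $\pi:\{0\}\cup\mathcal V\to\{0,1\}^h$.

A *node* is a binary string $a$ of length $|a|\le h$. The root is $\emptyset$, the parent of $a$ is $a^-$, and $b\preceq a$ means that $b$ is a prefix of $a$. Define

$$B_a=\{j\in\mathcal V:a\preceq\pi(j)\},\qquad S_a=B_{a^-}\setminus B_a.$$

Every client $i$ keeps one model $\theta_{i,a}^t$ per node. At node $a$, messages from the clients in $B_a$ are ignored. The root is thus purely local training, while the leaf $\pi(k)$ ignores only client $k$.

Fix thresholds $s_1,\dots,s_h>0$. For $a\ne\emptyset$ put

$$r_{i,a}^t=\|\theta_{i,a}^t-\theta_{i,a^-}^t\|,\qquad q_{i,a}^t=\min\{1,Lr_{i,a}^t/s_{|a|}\}.$$

Using a fresh coin, client $i$ *probes* $a$ with probability $q_{i,a}^t$. A probe computes

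$$\delta_{i,a}^t=\frac{\nabla F_i(\theta_{i,a}^t,\xi_i^t)-\nabla F_i(\theta_{i,a^-}^t,\xi_i^t)}{q_{i,a}^t}.\tag{3}$$

Without a probe, $\delta_{i,a}^t=0$. The gradient estimates and updates are

$$g_{i,a}^t=\nabla F_i(\theta_{i,\emptyset}^t,\xi_i^t)+\sum_{\emptyset\ne b\preceq a}\delta_{i,b}^t,\tag{4}$$

$$\theta_{i,a}^{t+1}=\theta_{i,a}^t-\eta\Big[g_{i,a}^t+\sum_{j\in\mathcal V\setminus B_a}W_{ij}^t\,(g_{j,a}^t-g_{i,a}^t)\Big].\tag{5}$$

**Algorithm 1 (Learning).** Initialize all models at $\theta^0$. In round $t$, each client $i$ does the following.

1. Draw $\xi_i^t$, and compute the root gradient and the probes (3).
2. Send the root gradient and the probed pairs $(a,\delta_{i,a}^t)$ to its neighbors.
3. Update all its models by (4) and (5).

The output of client $i$ is $\theta_{i,\pi(0)}^t$.

**Algorithm 2 (Unlearning).** On a request from $k$, each client $i\ne k$ sets $\theta_i^u=\theta_{i,\pi(k)}^{t_1}$ and erases its other models and messages.

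Each probe costs two gradient evaluations and one transmitted vector.

## 4. Theoretical Guarantee

We first fix the two notions of quality and the assumptions.

**Definition 4.1 (Exact unlearning).** Unlearning is exact if $(\theta_i^u)_{i\ne k}$ has the same joint law as the output of the learning algorithm run on $\mathcal V\setminus\{k\}$ with the same public parameters, including $h$.

This is $(\epsilon,\beta)$-machine unlearning with $\epsilon=\beta=0$, applied to all local models together. As in PDUDT, the reference learner is a perturbation of (2). The next quantity measures the distance from (2) itself.

**Definition 4.2 (Retraining gap).** Let $\mathrm{Gap}=\max_{i\ne k}(\mathbb E\|\theta_i^u-\tilde\theta_i^{t_1}\|^2)^{1/2}$. We write $\mathrm{Gap}_{\rm same}$ if $\tilde\xi=\xi$, and $\mathrm{Gap}_{\rm ind}$ if retraining draws fresh samples.

By Minkowski's inequality, Gap also bounds the root-mean-square distance between the averages. That is the quantity controlled by the proof of Theorem 4.9 in Qiao et al.

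**Assumption 4.3 (Lipschitz gradients).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.4 (Bounded variance).** Stochastic gradients are unbiased. For all $i$ and $\theta$,
$$\mathbb E\|\nabla F_i(\theta,\xi)-\nabla f_i(\theta)\|^2\le\sigma_1^2,\qquad\|\nabla f_i(\theta)-\nabla f(\theta)\|\le\sigma_2.$$

**Assumption 4.5 (Mean-square smoothness).** $\mathbb E\|\nabla F_i(\theta,\xi)-\nabla F_i(\theta',\xi)\|^2\le L^2\|\theta-\theta'\|^2$.

Qiao et al. use the first two assumptions. The third implies the first, and it holds whenever each sample loss is $L$-smooth. The last assumption is needed only in Section 4.2.

**Assumption 4.6 (Mixing).** The $W^t$ may be random, independent of each other and of all other randomness. For some $p\in(0,1]$, $\mathbb E\|W^tx\|^2\le(1-p)^2\|x\|^2$ for all $x\perp\mathbf 1$.

### 4.1. Unlearning Performance

**Theorem 4.7 (Exactness).** For all losses, step sizes, thresholds, topologies and $t_1$, Algorithm 2 is exact with respect to Algorithm 1.

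To state the main result, let $\sigma=\sigma_1+\sigma_2>0$ and

$$\tau=\eta Lt_1,\qquad\Lambda=\tfrac23\sigma(e^{4\tau}-e^\tau),\qquad\omega=\max_{i\ne k}\frac1{t_1}\sum_{t<t_1}\sum_{j\ne k}(\tilde W_{ij}^t)^2\le1.$$

**Theorem 4.8 (Gap and overhead).** Suppose Assumptions 4.4 and 4.5 hold. Fix $c>0$ and set $s_\ell=2^{\ell/2}\Lambda/((\sqrt2-1)c)$. In every round $t<t_1$, every client makes at most $c$ probes in expectation. For every $k$,

$$\mathrm{Gap}_{\rm same}\le e^\tau\eta\sqrt{\omega t_1\cdot\frac{8\Lambda^2}c},\qquad\mathrm{Gap}_{\rm ind}\le e^\tau\eta\sqrt{\omega t_1\Big(2\sigma_1^2+\frac{8\Lambda^2}c\Big)}.$$

Both statements remain true if $\Lambda$ is replaced throughout by a larger number, so only an upper bound on $t_1$ must be known in advance.

The theorem needs no spectral gap and no step-size restriction. Theorem 4.9 of Qiao et al. needs both, and in particular requires $\tau<1/\sqrt{12}$.

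**Corollary 4.9.** Under the assumptions of Theorem 4.8, let $\tau\le1/\sqrt{12}$. With $c=1$,
$$\mathrm{Gap}_{\rm ind}\le5(\sigma_1+\sigma_2)\,\eta\sqrt{\omega t_1}.$$
If $\sigma_1>0$ and $c=13(1+\sigma_2/\sigma_1)^2$, then $\mathrm{Gap}_{\rm ind}\le2.4\,\sigma_1\eta\sqrt{\omega t_1}$.

For comparison, the variance terms in the bound of Qiao et al. alone amount to at least $\eta t_1^{3/2}\sqrt{40\sigma_1^2+48\sigma_2^2}$. At fixed $\tau$, this grows like $\sqrt{t_1}$, whereas our bound decays like $1/\sqrt{t_1}$. For $\epsilon\le1$, PDUDT then adds to each local model noise whose root-mean-square norm is at least $\sqrt{(n-1)d/2}$ times its gap bound.

Part of the improvement needs neither Assumption 4.5 nor our choice of $\tilde W^t$. Without probes, each client can store the root gradients it receives and output

$$\theta_i^u=\theta^0-\eta\sum_{t<t_1}\sum_{j\ne k}\tilde W_{ij}^t\,g_{j,\emptyset}^t.\tag{6}$$

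This has the gradient, message and storage costs of PDUDT.

**Proposition 4.10 (No probes).** Suppose Assumptions 4.3 and 4.4 hold. Let $\tilde W^t$ be any row-stochastic matrices supported on the training edges and the diagonal. Then (6) is exact with respect to the same procedure run on $\mathcal V\setminus\{k\}$, and both gaps are at most
$$2\tau e^\tau\eta\,(t_1\sigma_2+\sqrt{t_1}\,\sigma_1)+2\sigma_1\eta\sqrt{\omega t_1}.$$

**Proposition 4.11 (Lower bounds).** The following hold on instances satisfying Assumptions 4.3–4.5.

(a) For every topology sequence, there is an instance on which every algorithm has $\mathrm{Gap}_{\rm ind}\ge\sigma_1\eta\sqrt{\omega t_1}$, whatever its computation and communication.

(b) Let $t_1\ge2$ and $\tau\le1$. Every rule that sees only the matrices, iterates and gradients of (1) has, on some instance, $\mathrm{Gap}\ge\tau^2\sigma_2/(12L(n-1))$.

By (a), the second bound of Corollary 4.9 is optimal within a factor of $2.4$ on every topology sequence. By (b), no reweighting or sharper analysis of PDUDT gives a gap that vanishes with $t_1$ at fixed $\tau$.

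### 4.2. Convergence Analysis

Rule (1) never averages models, and the convergence bound in Corollary 4.12 of Qiao et al. has terms that do not vanish with the horizon. For long horizons we keep (3) and (4) and replace (5) by

$$\theta_{i,a}^{t+1}=\sum_{j\in\mathcal V}W_{ij}^t\big(\theta_{j,a}^t-\eta_t\mathbf 1[j\notin B_a]\,g_{j,a}^t\big).\tag{7}$$

Let $u_i^t=\theta_{i,\pi(k)}^t$ be the model released by a request at round $t$. Let $\tilde f=\frac1{n-1}\sum_{j\ne k}f_j$ and $\tilde f^*=\inf\tilde f>-\infty$.

**Theorem 4.12.** Suppose Assumptions 4.4–4.6 hold. Fix $s>0$, use (7) with $s_\ell=s\,2^{-(h-\ell)/4}$, and put $v=\sigma_1^2+s^2$ and $H=v+2\sigma_2^2/p$.

(i) Unlearning is exact with respect to the same algorithm in which client $k$ has no data and only relays models.

(ii) For constant $\eta\le p/(6L)$,
$$\frac1{T(n-1)}\sum_{t<T}\sum_{i\ne k}\mathbb E\|\nabla\tilde f(u_i^t)\|^2\le\frac{32(\tilde f(\theta^0)-\tilde f^*)}{\eta T}+\frac{16\eta Lv}n+\frac{64\eta^2L^2H}p.$$

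(iii) Let each $f_j$ be $\mu$-strongly convex, and let $\eta_t=12/(\mu(t+t_0))$ with $t_0=72L/(\mu p)$. For all $t\ge1$,
$$\frac1{n-1}\sum_{i\ne k}\mathbb E\tilde f(u_i^t)-\tilde f^*\le\frac{288Lv}{\mu^2nt}+\frac C{p^2t^2}.$$
The expected number of probes in round $t$, averaged over clients, is at most
$$6+\frac{43L\sigma_2}{\mu s}+C\Big(\sqrt{\frac nt}+\frac n{pt}\Big).$$
Here $C$ depends only on $L,\mu,\sigma_1,\sigma_2,s$ and $\|\nabla f(\theta^0)\|$.

For large $T$, taking $\eta\propto\sqrt{n/T}$ in (ii) gives the rate $O(1/\sqrt{nT})$. In (iii), the gradient overhead is bounded independently of $n$ once $t\ge n/p$.

### 4.3. Discussion

**Unlearning time.** Once the request is announced, each client only selects a stored model.

**Space overhead.** Each client stores fewer than $4n$ models, whatever $t_1$ is. PDUDT stores $O(t_1N_{\max})$ vectors, where $N_{\max}$ is the largest degree. Under (5), a client can store parent–child differences instead. By (9) below, only $O((N_{\max}+1)(c+\log n))$ of them change per round in expectation.

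**Traffic under model averaging.** Rule (7) sends $2N-1$ models per edge. If a public coin triggers averaging with probability $1/N$, the expected traffic is below two vectors per edge per round. Theorem 4.12 then holds with $p/(2N)$ in place of $p$, because $1-p/N\le(1-p/(2N))^2$. The leading terms are unchanged, but the transient is longer.

**Scope.** Like Qiao et al., we treat one request. The bounds of Theorem 4.8 grow exponentially in $\tau$. For nonconvex losses under (7), we prove only the trivial bound of $4n$ probes. Theorem 4.7 removes the client together with its links, whereas Theorem 4.12 removes only its data.

## 5. Conclusion

Decentralized unlearning without communication can be exact. In the regime studied by Qiao et al., a constant training overhead in gradients and messages puts every unlearned model as close to retraining as any algorithm can, up to a constant. Our results are theoretical. Repeated requests at constant overhead and an empirical evaluation remain open.

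## A. Notation Table

| Notation | Meaning |
|---|---|
| $B_a$, $S_a$ | Clients ignored at $a$; clients ignored at $a^-$ but not at $a$ |
| $\mathcal F_t$ | The labels $\pi$ and all randomness before round $t$ |
| $e_{i,a}^t$ | $g_{i,a}^t-\nabla F_i(\theta_{i,a}^t,\xi_i^t)$ |
| $\alpha$ | $\eta L$ |
| $\Lambda_t$ | $\frac23\sigma\big((1+4\alpha)^t-(1+\alpha)^t\big)$ |
| $\Vert X\Vert_{L^2}$ | $(\mathbb E\Vert X\Vert^2)^{1/2}$ |

## B. Auxiliary Results

The three lemmas use Assumptions 4.4 and 4.5. The first describes the gradient estimates.

**Lemma B.1.** Given $\mathcal F_t$, the estimates of different clients are independent. Moreover, $\mathbb E[e_{i,a}^t\mid\mathcal F_t,\xi_i^t]=0$, $\mathbb E[\|\delta_{i,a}^t\|\mid\mathcal F_t]\le Lr_{i,a}^t$, and
$$\mathbb E[\|e_{i,a}^t\|^2\mid\mathcal F_t]\le\sum_{\emptyset\ne b\preceq a}\min\{s_{|b|}Lr_{i,b}^t,\ s_{|b|}^2/4\}.$$

The second shows that the total influence on a client is bounded.

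**Lemma B.2.** Under (5), there are nonnegative $n\times n$ matrices $Q^t$, not depending on $\pi$, whose rows all sum to $\Lambda_t$ and which satisfy
$$L\,\mathbb E[r_{i,a}^t\mid\pi]\le\sum_{j\in S_a}Q_{ij}^t\qquad\text{for all }i\text{ and }a\ne\emptyset.$$
Also, $\Lambda_t\le\Lambda$ for $t\le t_1$.

For the third, use (7), condition on $\pi$, and fix a node $a$ with $|B_a|\le n/2$. Write $x_i^t=\theta_{i,a}^t$, let $\bar x^t$ be their mean, and set
$$\phi=\frac1n\sum_{j\notin B_a}f_j,\qquad G_t=\mathbb E\|\nabla\phi(\bar x^t)\|^2,\qquad\Xi_t=\frac1n\sum_i\mathbb E\|x_i^t-\bar x^t\|^2,$$
$$\Psi_t=\mathbb E\phi(\bar x^t)-\inf\phi+\frac{2\eta_tL^2}p\,\Xi_t.$$

**Lemma B.3.** In the setting of Theorem 4.12, let $\phi$ be bounded below and let $\eta_t\le p/(6L)$ be nonincreasing. Then
$$\Xi_{t+1}\le(1-p/2)\Xi_t+\eta_t^2(H+4G_t/p),\tag{8a}$$
$$\Psi_{t+1}\le\Psi_t-\frac{\eta_t}4(G_t+2L^2\Xi_t)+\frac{\eta_t^2Lv}{2n}+\frac{2\eta_t^3L^2H}p.\tag{8b}$$

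We also use the discrete Grönwall inequality: if $Z_t\le b+\alpha\sum_{t'<t}Z_{t'}$ for all $t\le t_1$, then $Z_t\le be^\tau$ for all $t\le t_1$.

## C. Proof of Lemma B.1

Independence holds because each client uses its own sample and coins. Drop the indices $i$ and $t$, and let $D_b$ be the numerator of (3) at node $b$. If $q_b=0$, then $r_b=0$ and $D_b=0$, so we may omit that node. Telescoping gives
$$e_a=\sum_{\emptyset\ne b\preceq a}(\delta_b-D_b).$$
Given $\mathcal F_t$ and the sample, the summands are independent and centered, with second moments $(1/q_b-1)\|D_b\|^2$. By Assumption 4.5,
$$(1/q_b-1)\,\mathbb E[\|D_b\|^2\mid\mathcal F_t]\le Lr_b\,(s_{|b|}-Lr_b)_+\le\min\{s_{|b|}Lr_b,\ s_{|b|}^2/4\}.$$
Finally, $\mathbb E[\|\delta_a\|\mid\mathcal F_t]=\mathbb E[\|D_a\|\mid\mathcal F_t]\le Lr_a$. ∎

## D. Proof of Lemma B.2

All expectations are conditional on $\pi$.

*The root.* Let $\gamma_t=2\sigma+L\max_{i,j}\mathbb E\|\theta_{i,\emptyset}^t-\theta_{j,\emptyset}^t\|$. Comparing each root gradient with $\nabla f$ at the same point gives $\mathbb E\|g_{i,\emptyset}^t-g_{j,\emptyset}^t\|\le\gamma_t$. The root update is $\theta_{i,\emptyset}^{t+1}=\theta_{i,\emptyset}^t-\eta g_{i,\emptyset}^t$. Hence $\gamma_{t+1}\le(1+\alpha)\gamma_t$, and so $\gamma_t\le2\sigma(1+\alpha)^t$.

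*The matrices.* Put $\Gamma_t=2\sigma(1+\alpha)^t+2\Lambda_t$, and define
$$Q^0=0,\qquad Q^{t+1}=Q^t+\alpha(I+W^t)Q^t+\alpha\Gamma_tW^t.$$
If the rows of $Q^t$ sum to $\Lambda_t$, then those of $Q^{t+1}$ sum to
$$(1+4\alpha)\Lambda_t+2\alpha\sigma(1+\alpha)^t=\Lambda_{t+1}.$$

*Induction.* The claim is trivial at $t=0$. Assume it at $t$. The sets $S_b$ along a path from the root are disjoint, so Lemma B.1 gives $\sum_{\emptyset\ne b\preceq a}\mathbb E\|\delta_{i,b}^t\|\le\Lambda_t$. By (4),
$$\mathbb E\|g_{j,a}^t-g_{i,a}^t\|\le\gamma_t+2\Lambda_t\le\Gamma_t\qquad\text{for all }i,j,a.$$

Let $y_{i,a}=\theta_{i,a}-\theta_{i,a^-}$. Subtract (5) at $a^-$ from (5) at $a$. We have $g_{j,a}=g_{j,a^-}+\delta_{j,a}$, and $\mathcal V\setminus B_a$ is the disjoint union of $\mathcal V\setminus B_{a^-}$ and $S_a$. Therefore
$$y_{i,a}^{t+1}=y_{i,a}^t-\eta\Big(1-\sum_{j\notin B_a}W_{ij}^t\Big)\delta_{i,a}^t-\eta\sum_{j\notin B_a}W_{ij}^t\delta_{j,a}^t-\eta\sum_{j\in S_a}W_{ij}^t(g_{j,a^-}^t-g_{i,a^-}^t).\tag{9}$$
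Take norms and expectations, and multiply by $L$. The four terms give
$$L\,\mathbb Er_{i,a}^{t+1}\le\sum_{j\in S_a}\big[Q_{ij}^t+\alpha Q_{ij}^t+\alpha(W^tQ^t)_{ij}+\alpha\Gamma_tW_{ij}^t\big]=\sum_{j\in S_a}Q_{ij}^{t+1}.$$

Lastly, for $t\le t_1$,
$$(1+4\alpha)^t-(1+\alpha)^t=\sum_m\binom tm\alpha^m(4^m-1)\le\sum_m\frac{\tau^m}{m!}(4^m-1)=e^{4\tau}-e^\tau.\qquad∎$$

## E. Proof of Lemma B.3

Write $\eta=\eta_t$ and $A=\mathcal V\setminus B_a$. Since $\sum_\ell s_\ell^2/4\le s^2/(4(1-2^{-1/2}))\le s^2$, Lemma B.1 shows that the $g_{j,a}^t$ are conditionally independent, with means $\nabla f_j(x_j^t)$ and variances at most $v$.

At any point, the variance of $\nabla f_j$ over $j\in A$ is at most its second moment about $\nabla f$, which is at most $\sigma_2^2$. As $|A|\ge n/2$, this gives $\frac1n\sum_{j\in A}\|\nabla f_j\|^2\le\sigma_2^2+2\|\nabla\phi\|^2$. Hence
$$\frac1n\sum_{j\in A}\mathbb E\|\nabla f_j(x_j^t)\|^2\le2L^2\Xi_t+2\sigma_2^2+4G_t.$$
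Apply Assumption 4.6, separate the centered noise, and use $(1-p)^2\|y+z\|^2\le(1-p)\|y\|^2+\|z\|^2/p$. This yields
$$\Xi_{t+1}\le(1-p)\Xi_t+\frac{\eta^2}p(2L^2\Xi_t+2\sigma_2^2+4G_t)+\eta^2v.$$
Since $2\eta^2L^2/p\le p/2$, (8a) follows.

Let $m=\frac1n\sum_{j\in A}\nabla f_j(x_j^t)$, so that $\mathbb E\|m-\nabla\phi(\bar x^t)\|^2\le L^2\Xi_t$. The mean moves by $-\eta m$ plus centered noise of variance at most $\eta^2v/n$. Use smoothness of $\phi$, the identity $2\langle y,m\rangle=\|y\|^2+\|m\|^2-\|y-m\|^2$ and $\eta L\le1$ to get
$$\mathbb E\phi(\bar x^{t+1})\le\mathbb E\phi(\bar x^t)-\frac\eta2G_t+\frac{\eta L^2}2\Xi_t+\frac{\eta^2Lv}{2n}.$$
Add $2\eta L^2/p$ times (8a). Since $\eta_{t+1}\le\eta$ and $8\eta^2L^2/p^2\le1/4$, we obtain (8b). ∎

## F. Proof of Theorem 4.7

Let $a_0,\dots,a_h$ be the prefixes of $\pi(k)$, and consider the models $\theta_{i,a_\ell}^t$ with $i\ne k$. By (3) and (4), $g_{j,a_\ell}^t$ depends only on client $j$'s loss, sample, and models and coins on this path. This includes the probing probabilities. Since $k\in B_{a_\ell}$ for every $\ell$, update (5) for $i\ne k$ uses no message from $k$ and no weight $W_{ik}^t$. It uses no diagonal weight either, since the term $j=i$ vanishes.

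By induction on $t$, these models are a fixed function of three inputs:

- the labels $(\pi|_{\mathcal V\setminus\{k\}},\pi(k))$;
- the losses, samples and coins of the remaining clients;
- the off-diagonal weights among the remaining clients.

When Algorithm 1 runs on $\mathcal V\setminus\{k\}$, the models on the path to $\pi(0)$ are the same function, with $\pi(0)$ in place of $\pi(k)$. In both cases the labels form a uniform injection of $n$ items into $\{0,1\}^h$, independent of the samples and coins. The joint laws therefore agree. ∎

## G. Proof of Theorem 4.8 and Corollary 4.9

*Overhead.* The sets $S_a$ with $|a|=\ell$ partition $\mathcal V$. By Lemma B.2, the expected number of probes of client $i$ is at most
$$\sum_{\ell=1}^h\sum_{|a|=\ell}\frac{L\,\mathbb Er_{i,a}^t}{s_\ell}\le\sum_{\ell=1}^h\frac\Lambda{s_\ell}\le c(\sqrt2-1)\sum_{\ell\ge1}2^{-\ell/2}=c.$$

*Variance.* Let $a_\ell$ be the prefix of $\pi(k)$ of length $\ell$. Then $k\notin S_{a_\ell}$, and for $j\ne k$,
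$$\Pr(j\in S_{a_\ell})=\frac{2^{h-\ell}}{N-1}\le\frac43\,2^{-\ell}.$$
Since $Q^t$ does not depend on $\pi$, Lemma B.2 gives $L\,\mathbb Er_{i,a_\ell}^t\le\frac43\,2^{-\ell}\Lambda$. Write $e_i^t=e_{i,\pi(k)}^t$. By Lemma B.1,
$$\mathbb E\|e_i^t\|^2\le\frac43\Lambda\sum_\ell2^{-\ell}s_\ell\le\frac{4\Lambda^2}{3(\sqrt2-1)^2c}\le\frac{8\Lambda^2}c.\tag{10}$$

*Same samples.* Write $u_i^t=\theta_{i,\pi(k)}^t$. Since $B_{\pi(k)}=\{k\}$, update (5) reads $u_i^{t+1}=u_i^t-\eta\sum_{j\ne k}\tilde W_{ij}^tg_{j,\pi(k)}^t$. Thus
$$u_i^t-\tilde\theta_i^t=-\eta\sum_{t'<t}\sum_{j\ne k}\tilde W_{ij}^{t'}\Big[\nabla F_j(u_j^{t'},\xi_j^{t'})-\nabla F_j(\tilde\theta_j^{t'},\xi_j^{t'})+e_j^{t'}\Big].$$
By Lemma B.1, the $e_j^{t'}$ are pairwise orthogonal in $L^2$. Let $Z_t=\max_{i\ne k}\|u_i^t-\tilde\theta_i^t\|_{L^2}$. Minkowski's inequality, Assumption 4.5 and (10) give
$$Z_t\le\alpha\sum_{t'<t}Z_{t'}+\eta\sqrt{8\omega t_1\Lambda^2/c}.$$
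Grönwall's inequality proves the first bound.

*Fresh samples.* The bracket becomes $\nabla f_j(u_j)-\nabla f_j(\tilde\theta_j)+\hat e_j$, where
$$\hat e_j=e_j+[\nabla F_j(u_j,\xi_j)-\nabla f_j(u_j)]-[\nabla F_j(\tilde\theta_j,\tilde\xi_j)-\nabla f_j(\tilde\theta_j)].$$
The three terms are orthogonal, so $\mathbb E\|\hat e_j\|^2\le2\sigma_1^2+8\Lambda^2/c$. The $\hat e_j^{t'}$ are again pairwise orthogonal, and the same argument proves the second bound. We used $\Lambda$ only through $\Lambda_t\le\Lambda$, so it may be enlarged.

*The corollary.* For $\tau\le1/\sqrt{12}$ we have $e^\tau\le1.335$ and $\Lambda\le1.2257\sigma$, so $8\Lambda^2\le12.02\sigma^2$. The two claims follow from $1.335\sqrt{14.02}<5$ and $1.335\sqrt3<2.4$. ∎

## H. Proofs of Propositions 4.10 and 4.11

**Proposition 4.10.** The root run of client $j$ uses only its own samples. With the same samples, (6) therefore equals the output of the procedure run without $k$. This proves exactness.

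Let $z^{t+1}=z^t-\eta\nabla f(z^t)$ with $z^0=\theta^0$. Consider any run $x_i^{t+1}=x_i^t-\eta\sum_jM_{ij}^t\nabla F_j(x_j^t,\xi_j^t)$ from $\theta^0$, with row-stochastic $M^t$. Split each gradient into $\nabla f(x_j^t)$, a term of norm at most $\sigma_2$, and centered noise. Then $Y_t=\max_i\|x_i^t-z^t\|_{L^2}$ satisfies
$$Y_t\le\alpha\sum_{t'<t}Y_{t'}+b,\qquad b=\eta(t_1\sigma_2+\sqrt{t_1}\sigma_1).$$
So $Y_t\le be^\tau$. Taking $M^t=I$ and $M^t=\tilde W^t$ gives $\|\theta_{j,\emptyset}^t-\tilde\theta_j^t\|_{L^2}\le2be^\tau$.

Now subtract the unrolled form of (2) from (6). The differences of the gradients $\nabla f_j$ contribute at most $2\tau be^\tau$. Each of the two noise sums contributes at most $\sigma_1\eta\sqrt{\omega t_1}$. ∎

**Proposition 4.11.** Take $d=1$ and $\theta^0=0$.

(a) Let $F_j(\theta,\xi)=\xi\theta$, with $\xi=\pm\sigma_1$ equally likely. For the client attaining $\omega$, the variance of $\tilde\theta_i^{t_1}$ is $\eta^2\sigma_1^2\omega t_1$. An output independent of the fresh samples has at least this mean squared error.

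(b) Let $W_{ij}^t=1/n$ and use exact gradients. For $\lambda\in\{0,L\}$ set
$$f_k'(\theta)=\lambda\theta+\sigma_2,\qquad f_j'(\theta)=\lambda\theta-\frac{\sigma_2}{n-1}\quad(j\ne k).$$
All iterates of (1) equal $0$, so the stored information is the same for both values of $\lambda$. In units of $\sigma_2/(L(n-1))$, every retrained model equals $\tau$ if $\lambda=0$, and $1-(1-\alpha)^{t_1}$ if $\lambda=L$. By Bonferroni's inequality, the difference is at least
$$\binom{t_1}2\alpha^2-\binom{t_1}3\alpha^3\ge\frac{\tau^2}4\Big(1-\frac\tau3\Big)\ge\frac{\tau^2}6.$$
On one of the two instances, the $L^2$ error is at least half of this. ∎

## I. Proof of Theorem 4.12

**(i)** On the path to $\pi(k)$, the indicator in (7) removes every gradient of client $k$. All models on that path are therefore the same function of the labels, matrices, and remaining samples and coins as in the system where $k$ only relays. The label argument of Appendix F completes the proof.

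**(ii)** Take $a=\pi(k)$, so $\phi=\frac{n-1}n\tilde f$. Since $n/(n-1)\le2$,
$$\frac1{n-1}\sum_{i\ne k}\mathbb E\|\nabla\tilde f(u_i^t)\|^2\le8G_t+4L^2\Xi_t\le8(G_t+2L^2\Xi_t).$$
Sum (8b) over $t<T$, and use $\Psi_T\ge0$ and $\Psi_0\le\tilde f(\theta^0)-\tilde f^*$.

**(iii)** Below, $C$ may change from line to line. Fix a node with $|B_a|\le n/2$ and put $\nu=t+t_0\ge72/p$.

*Convergence.* The function $\phi$ is $(\mu/2)$-strongly convex, so $G_t\ge\mu(\mathbb E\phi(\bar x^t)-\inf\phi)$. Together with $\eta_t\mu\le p$, this turns (8b) into
$$\Psi_{t+1}\le\Big(1-\frac3\nu\Big)\Psi_t+\frac{A_1}{\nu^2}+\frac{A_2}{\nu^3},\qquad A_1=\frac{72Lv}{\mu^2n},\quad A_2=\frac{3456L^2H}{\mu^3p}.$$
We have $(\nu-2)/\nu^2\le1/(\nu+1)$ and $(\nu-2)/\nu^3\le1/(\nu+1)^2$. Induction gives
$$\Psi_t\le\frac{A_1}\nu+\frac{A_2+t_0^2\Psi_0}{\nu^2}\le\frac{A_1}\nu+\frac C{p^2\nu^2},\tag{11}$$
where we used $\Psi_0\le(\|\nabla f(\theta^0)\|+\sigma_2)^2/\mu$.

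In particular $G_t\le2L\Psi_t\le C$. By (8a), $\Xi_{t+1}\le(1-p/2)\Xi_t+C'/(p\nu^2)$ for a constant $C'$ of the same kind. Since $1-p/4\le\nu^2/(\nu+1)^2$, a second induction gives
$$\Xi_t\le\frac{4C'}{p^2\nu^2}.\tag{12}$$
Smoothness gives $\frac1n\sum_i\mathbb E\phi(x_i^t)-\inf\phi\le\Psi_t+L\Xi_t/2$. At $a=\pi(k)$, the excess risk in the theorem is at most $(n/(n-1))^2\le4$ times the left side. This proves the first claim.

*Overhead.* Levels 1 and 2 contain six nodes in total. A node at level $\ell\ge2$ has $|B_a|\le N/4\le n/2$. Let $\theta_a^*$ minimize its function $\phi$. By (11) and (12),
$$\frac1n\sum_i\mathbb E\|\theta_{i,a}^t-\theta_a^*\|\le\sqrt{4\Psi_t/\mu+\Xi_t}\le\varepsilon_t:=C\Big(\frac1{\sqrt{nt}}+\frac1{pt}\Big).$$

We now also average over $\pi$. Let $\theta^*$ minimize $f$, and put $w_j=\nabla f_j(\theta^*)$. Then $\sum_jw_j=0$ and $\|w_j\|\le\sigma_2$. Each client lies in $B_a$ with probability $2^{-\ell}$, all pairs do so with a common probability, and $\sum_{j\ne j'}\langle w_j,w_{j'}\rangle\le0$. Hence $\mathbb E\|\sum_{j\in B_a}w_j\|^2\le2^{-\ell}n\sigma_2^2$. By strong convexity,
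$$\mathbb E\|\theta_a^*-\theta^*\|\le\frac2{\mu n}\,\mathbb E\Big\|\sum_{j\in B_a}w_j\Big\|\le\frac{2\sigma_2}{\mu\sqrt{n2^\ell}}.$$
For $\ell\ge3$, apply both estimates to $a$ and to $a^-$. The average expected number of probes is then at most
$$6+\sum_{\ell=3}^h\frac{2^\ell L}{s_\ell}\Big(\frac{2(1+\sqrt2)\sigma_2}{\mu\sqrt{n2^\ell}}+2\varepsilon_t\Big)\le6+\frac{2(1+\sqrt2)\sqrt{N/n}}{1-2^{-1/4}}\cdot\frac{L\sigma_2}{\mu s}+Cn\varepsilon_t.$$
Since $N\le2n$, the numerical factor is less than 43. ∎
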